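# Blind Granger Causal Inference from the Imaginary Cross-Spectrum: Generic Identifiability of Large Recurrent Networks under Unknown Lead Fields and Background Activity

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct methods for inferring cortical Granger causal (GC) networks from magnetoencephalography (MEG) need a lead field and a model of all non-interacting activity. The imaginary part of the cross-spectrum is unaffected by such activity, but for two sources it cannot even tell sender from receiver. We prove that this loss of information disappears in large recurrent networks.

Consider a vector autoregression of order $K\ge2$ on $m$ sources, whose graph is strongly connected and contains a directed cycle of length at least 19. It is observed through a lead field of rank $m$, on top of an arbitrary uncorrelated background with symmetric lagged covariances. For almost all coefficients, the imaginary part determines the whole sensor spectrum of the network, among explanations with no more sources and lags. The reconstruction is explicit and does not use the lead field. If the lead field is known, all GC links follow, with chi-square tests that are valid under any short-memory Gaussian background of this kind. If it is unknown, and the graph satisfies a rank condition that holds for example when no link is reciprocal, then the lead field and the network are unique up to labels and scale, among such explanations with uncorrelated innovations and no more links.

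**Keywords:** MEG, Granger causality, imaginary coherency, volume conduction, identifiability, model mismatch

## 1. Introduction

Every MEG sensor records a mixture of thousands of cortical sources. Most of this activity is unrelated to the network under study, yet it is correlated across sensors and predictable in time, so it can imitate directed interactions. Estimating the sources first does not remove the problem, because the estimates remain mixed (Palva et al., 2018).

One response is to model everything. Building on state-space methods (Cheung et al., 2010), Network Localized Granger Causality (NLGC; Soleimani et al., 2022) fits a sparse vector autoregressive (VAR) model of all cortical patches directly to the sensors. Its premise is that interactions are sparse, although activity need not be. Its chi-square theory assumes that the lead field, the noise covariance and the model of every source are correct. Robustness to mismatch is examined by simulation, and sensitivity to the source model is listed among its limitations.

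The other response is to discard whatever non-interacting sources can produce. They contribute only to the real part of the cross-spectrum, which motivates imaginary coherency (Nolte et al., 2004). The imaginary part identifies the two-dimensional subspaces of interacting pairs (Nolte et al., 2006) and can localize interacting sources (Shahbazi Avarvand et al., 2012). Related ideas underlie the phase slope index (Nolte et al., 2008), leakage projections (Ossadtchi et al., 2018) and time-reversed GC (Haufe et al., 2013); see Bhandari (2026) for a recent treatment of time asymmetry. The closest guarantee on direction that we know is that of Winkler et al. (2016). It covers two unmixed, noise-free series with one-way flow.

An unknown lead field adds a second ambiguity, the choice of source coordinates. Haufe et al. (2010) address it using non-Gaussian innovations. For Gaussian state-space models, Elvira (2026) notes the lack of a general uniqueness result for sparse dynamics.

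In this paper, we remove both ambiguities for a broad class of networks. We take order $K\ge 2$, a strongly connected graph with a directed cycle of length at least 19, a lead field of full column rank, and generic coefficients. Theorem 1 shows that the imaginary part then determines the real part of the network's spectrum, among explanations with no more sources and lags. Theorem 2 shows that, under a rank condition on the graph, the sparsest such explanation with uncorrelated innovations is the true one, including its lead field. Both results use second-order statistics only.

## 2. Results

### 2.1. Overview

We split the sensor signal into a network of $m$ interacting sources and a background. The background is uncorrelated with the network and has symmetric lagged covariances. It may contain any number of independent sources, with unknown locations and spectra, together with sensor noise. When the sources in the NLGC model are independent apart from one interacting group, that model is a special case.

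The imaginary part of the cross-spectrum reveals the $Km$ poles of the network and one two-dimensional plane for each pole. The real part is then fixed by three unknown numbers per pole. Because the network is autoregressive, these numbers satisfy $(K-1)m(m+1)/2$ homogeneous linear equations. The unknowns grow linearly in $m$ and the equations quadratically, so size helps.

Counting is not enough, since a sparse network is a very special point of the parameter space. Our main technical result is that the solutions form a single line for generic coefficients on *every* graph in the class, however sparse. The scale along this line is then determined too.

This separates the network from the background without a head model. What remains is a change of source coordinates. It is fixed either by a known lead field (Corollary 1) or by sparsity (Theorem 2).

### 2.2. An Illustrative Example

Take two sources with a link $1\mapsto2$, and replace $(x_1,x_2)$ by $(x_2,-x_1)$. The link is reversed, but the imaginary cross-spectrum is unchanged. With suitable backgrounds, the two systems produce the same sensor distribution, so no method can orient the link.

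Now take a ring of 19 sources with $K=2$, and add any further links that create no reciprocal pair. For almost all coefficients, our theorems recover every link, its direction, and the sensor pattern of every source. Neither the background nor the lead field needs to be known.

## 3. Discussion and Concluding Remarks

Modeling all sources and discarding the real part have been competing strategies. For the networks studied here, the second one identifies the full VAR model that the first one aims at. The number of sensors must cover the interacting sources only. The unmodeled sources enter the bound on the estimation error through the size of their total spectrum, not their number.

Several limitations should be kept in view.

- The results are generic and asymptotic. We give no finite-sample bound and report no experiments. Nearby poles or weak links can make the reconstruction ill-conditioned.
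- Uniqueness is relative to explanations with no more sources and lags. Some such restriction is needed, because background sources can always be relabeled as network sources.
- Irreversible activity, such as a traveling wave, does not count as background.
- Theorem 2 establishes uniqueness, but gives no efficient search for the sparsest coordinates.
- We do not claim that 19 is optimal. At $K=2$, the count in Section 2.1 allows a one-dimensional solution space only for $m\ge11$. Graphs without long cycles remain open, although Algorithm 1 tests our criterion on any given network.

## 4. Theory and Methods

### 4.1. Main Problem Formulation

The $N$ sensors follow

$$y_t=Cx_t+b_t,\qquad x_t=\sum_{k=1}^KA_kx_{t-k}+\eta_t .\tag{1}$$

Here $x_t\in\mathbb R^m$ is a stable VAR process, and $\eta_t$ is white with covariance $Q\succ0$. A *background* $b_t$ is a centered, covariance-stationary process that is uncorrelated with $x$ at all lags and whose matrices $\mathbb E[b_{t+k}b_t^\top]$ are all symmetric. We call any model of the form (1) an *explanation*. Its $C$, $A_k$ and $Q$ are unrestricted unless stated otherwise.

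There is a GC link $j\mapsto i$, for $j\ne i$, if $[A_k]_{ij}\neq0$ for some $k$. For a directed graph $G$, let $V_G$ be the space of matrices supported on the diagonal and on the links of $G$. Let $\Theta_G$ be the set of stable parameters $\theta=(A_1,\dots,A_K,Q)$ with $A_k\in V_G$ and $Q$ diagonal and positive. We call $G$ *admissible* if it is strongly connected and contains a directed cycle through at least 19 distinct sources.

Put $\Gamma(k)=\mathbb E[x_{t+k}x_t^\top]$ and $\Delta(k)=\Gamma(k)-\Gamma(k)^\top$, and define $\Delta_y$ in the same way for the sensors. The sequence $\Delta_y$ is the time-domain form of the imaginary cross-spectrum. For every background,

$$\Delta_y(k)=C\Delta(k)C^\top .\tag{2}$$

### 4.2. Poles, Planes and Relations

Write $n=Km$ and

$$A(z)=z^KI-\sum_kA_kz^{K-k},\qquad S(z)=A(z)^{-1}QA(1/z)^{-\top}.$$

On the unit circle, $S$ is the spectral density of $x$. Suppose that $\det A(z)$ has $n$ distinct nonzero roots $\lambda$, and that no product of two roots, equal or not, is 1. Let $v_\lambda$ and $w_\lambda$ be right and left null vectors of $A(\lambda)$. Then

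$$R_\lambda:=\lambda^{-1}\operatorname{Res}_\lambda S=v_\lambda u_\lambda^\top,\qquad u_\lambda\propto A(1/\lambda)^{-1}Qw_\lambda .$$

We call $\theta$ *regular* if, in addition, $J_\lambda:=R_\lambda-R_\lambda^\top\ne0$ for every $\lambda$. The range of $J_\lambda$ is then the plane $\Pi_\lambda=\operatorname{span}(v_\lambda,u_\lambda)$.

Since $S(z)=O(z^K)$ at zero, the residue theorem gives, for stable $\theta$,

$$\Gamma(k)=\sum_\lambda\lambda^kR_\lambda\quad(k>-K),\qquad \Delta(k)=\sum_\lambda\lambda^kJ_\lambda\quad(k\ge0).\tag{3}$$

Taking symmetric parts in $\Gamma(-k)=\Gamma(k)^\top$ yields

$$\sum_\lambda(\lambda^k-\lambda^{-k})(R_\lambda+R_\lambda^\top)=0,\qquad k=1,\dots,K-1.\tag{4}$$

Let $\chi_\lambda=\lambda+1/\lambda$ and $\phi_\lambda=(1,\chi_\lambda,\dots,\chi_\lambda^{K-2})$. Let $\operatorname{Sym}^2\Pi$ be the three-dimensional space of complex symmetric matrices with range in a plane $\Pi$. The *relation space* is

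$$\mathcal K=\Big\{(D_\lambda)_\lambda:\ D_\lambda\in\operatorname{Sym}^2\Pi_\lambda,\ \ \sum_\lambda\phi_\lambda\otimes D_\lambda=0\Big\}.\tag{5}$$

The quotient $(\lambda^k-\lambda^{-k})/(\lambda-\lambda^{-1})$ is a polynomial of degree $k-1$ in $\chi_\lambda$. So (4) says exactly that $\mathcal K$ contains the element $D_\lambda=(\lambda-\lambda^{-1})(R_\lambda+R_\lambda^\top)$.

We call $\theta$ *good* if it is regular and $\dim\mathcal K\le1$. This definition also makes sense for complex parameters, without stability or positivity.

### 4.3. Separating the Network from the Background

**Proposition 1.** *Let $K\ge2$ and let $G$ be admissible. Every $\theta\in\Theta_G$ outside a proper algebraic subset is good.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $K\ge2$, let $\theta$ be stable and good, and let $C$ have rank $m$. By Proposition 1, this covers almost every $\theta\in\Theta_G$ for admissible $G$. Suppose that another explanation, with at most $m$ sources and at most $K$ lags, has the same $\Delta_y(k)$ for $k=1,\dots,2Km$. Then it has $m$ sources, and for some invertible $\Psi$,*

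$$C'=C\Psi,\qquad A_k'=\Psi^{-1}A_k\Psi,\qquad Q'=\Psi^{-1}Q\Psi^{-\top}.$$

*In particular, $\Delta_y$ determines the network's sensor spectrum $CS(z)C^\top$, which Algorithm 1 computes.*

*Proof.* See Appendix A.1. ∎

Thus the imaginary part fixes the network up to a choice of coordinates. The competing explanation need not be sparse or generic, and its innovations may be correlated.

**Algorithm 1: Completing the spectrum from its imaginary part**

1. Find the joint column space of the matrices $\Delta_y(k)$, and work in any real basis of it.
2. Obtain the poles $\lambda$ and the matrices $J_\lambda$ in (3) by Prony's method.
3. Solve the linear system (5) and check that its solutions form a line. For a nonzero solution, put $X_\lambda=D_\lambda/(\lambda-\lambda^{-1})$.
4. Choose the scalar $c$ for which every $cX_\lambda+J_\lambda$ has rank one and $\sum_\lambda cX_\lambda\succ0$.
5. Put $R_\lambda=(cX_\lambda+J_\lambda)/2$, compute $\Gamma$ from (3), and solve the Yule–Walker equations.

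### 4.4. Inference with a Known Head Model

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(a) Suppose that the columns of $C$ and $C'$ come from a known lead-field matrix, of any width, in which every $m+1$ columns are independent. Then the two explanations have the same sources and the same VAR parameters.*

*(b) Suppose that $C$ is known, that $Q$ is diagonal, and that $x$ and $b$ are independent Gaussian processes with absolutely summable covariances. From $T$ samples, fit $\Delta(1),\dots,\Delta(2Km)$ by least squares to their sample versions for $C^+y_t$. Do this over a compact set of stable parameters, with unrestricted $A_k$ and positive diagonal $Q$, that has $\theta$ in its interior. Then $\sqrt T(\hat\theta-\theta)$ is asymptotically normal. The limiting covariance has norm at most $c(\theta)\sup_\omega\|\tilde S(\omega)\|^2$, where $\tilde S$ is the spectral density of $C^+y_t$. The Wald statistic of a link converges to $\chi^2(K)$ if the link is absent, and diverges if it is present.*

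*Proof.* See Appendix A.2. ∎

### 4.5. Identification without a Head Model

Call $G$ *rigid* if, for some $B\in V_G$, the only antisymmetric $\Omega$ with $\Omega B-B\Omega\in V_G$ is $\Omega=0$. This is a rank condition, so it then holds for almost every $B$ and can be checked at a random one. Some such condition is needed, since every rotation preserves the complete graph.

**Theorem 2.** *Let $K\ge2$, and let $G$ be admissible and rigid. For almost every $\theta\in\Theta_G$, the following holds for every $C$ of rank $m$ and every background. An explanation with the same $\Delta_y$, at most $m$ sources, at most $K$ lags, diagonal $Q'$, and no more links than $G$ equals $(C,\theta)$ up to relabeling and rescaling of the sources.*

**Proposition 2.** *Suppose that the undirected skeleton of $G$ is connected, that some link is one-way, and that no reciprocal pair lies on a skeleton cycle of length 3 or 4. Then $G$ is rigid.*

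*Proofs.* See Appendix C. ∎

Theorem 2 therefore covers every admissible graph without reciprocal links. It also covers, with probability tending to one, random directed graphs whose link probability $p$ satisfies $mp-\log m\to\infty$ and $p=o(m^{-4/5})$. These graphs are Hamiltonian (Frieze, 1988), and the expected number of reciprocal pairs on short cycles is $O(m^3p^4+m^4p^5)\to0$.

### 4.6. Limits

**Proposition 3.**

*(a) If two Gaussian networks have the same $\Delta_y$, there are backgrounds under which their sensor processes have the same law.*

*(b) For $m=2$ and any $K$, some network with all links reversed has the same $\Delta$.*

*(c) For $K=1$, every stable regular parameter shares its $\Delta$ with a continuum of stable VAR(1) models that have different transition matrices and possibly correlated innovations.*

*Proof.* See Appendix D. ∎

By (a), a method valid for all backgrounds cannot distinguish more than $\Delta_y$ does. By (b) and (c), separation as in Theorem 1 is impossible for pairs and for first-order dynamics.

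## Appendix A. Identification and Inference

### Appendix A.1. Proof of Theorem 1

Pad the other explanation with zero coefficients so that it has $K$ lags. By the companion form, each of the two sequences $\Delta_y(k)$, $k\ge0$, obeys a scalar linear recurrence of order at most $n$. Both vanish at $k=0$, so agreement up to $k=2n$ implies agreement for all $k$.

The vectors $v_\lambda$ span $\mathbb C^m$. Otherwise $\xi^\top A(z)^{-1}$ would be entire and vanish at infinity for some $\xi\ne0$, which is impossible. By (2) and (3), the joint column space of the $\Delta_y(k)$ is therefore the range of $C$. It lies in the range of $C'$, which has at most $m$ columns. Hence $C'=C\Psi$ with $\Psi$ invertible. After replacing $x'$ by $\Psi x'$, we have $\Delta'=\Delta$, and must show $\theta'=\theta$.

Every $J_\lambda$ is nonzero, so each $\lambda$ is a root of every recurrence satisfied by $\Delta$. Thus $\det A$ divides $\det A'$, and the two are equal. Equations (3) and (4) then hold for $\theta'$ with the same poles, and $R'_\lambda-R_\lambda'^\top=J_\lambda$.

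Write $R'_\lambda=v'u'^\top$. Then $v'$ and $u'$ span the range $\Pi_\lambda$ of $J_\lambda$. So $(\lambda-\lambda^{-1})(R'_\lambda+R_\lambda'^\top)$ defines an element of $\mathcal K$. Since $\dim\mathcal K=1$, there is a single scalar $c$ with $R'_\lambda+R_\lambda'^\top=c(R_\lambda+R_\lambda^\top)$ for all $\lambda$. Therefore

$$2R'_\lambda=(c+1)v_\lambda u_\lambda^\top+(c-1)u_\lambda v_\lambda^\top .$$

This has rank one only if $c=\pm1$. The value $c=-1$ gives $\Gamma'(0)=-\Gamma(0)$, which is impossible. Hence $\Gamma'=\Gamma$, and the Yule–Walker equations give $\theta'=\theta$. The same steps justify Algorithm 1. ∎

### Appendix A.2. Proof of Corollary 1

(a) The columns of $C'$ lie in the range of $C$, which contains no other column of the lead-field matrix. So $\Psi$ is a permutation.

(b) By Theorem 1, the population criterion has the unique minimizer $\theta$. We check that the moment map has an injective differential there.

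Suppose that a variation of $\theta$ has $\delta\Delta(k)=0$ for $0\le k\le2n$. By (3) and the confluent Vandermonde determinant, $\delta\lambda=0$ and $\delta J_\lambda=0$. Thus $\delta R_\lambda=\delta v\,u^\top+v\,\delta u^\top$ is symmetric. This forces $\delta v,\delta u\in\Pi_\lambda$, so $\delta R_\lambda\in\operatorname{Sym}^2\Pi_\lambda$. Differentiating (4) gives $\delta R_\lambda=c(vu^\top+uv^\top)$. But $\delta R_\lambda$ has no $uv^\top$ component, so $c=0$. Hence $\delta\Gamma=0$ and $\delta\theta=0$.

The process $C^+y_t$ is Gaussian, with a bounded and uniformly positive definite spectral density. Its sample covariances are asymptotically normal, with covariance given by Bartlett's formula (Hannan, 1976). For antisymmetric $W_k$, the limiting variance of $\sqrt T\sum_k\operatorname{tr}(W_k\hat\Delta(k))$ is a fixed positive multiple of

$$\int\operatorname{tr}\big[(\Phi\tilde S)^2\big]\,d\omega,\qquad \Phi(\omega)=i\sum_kW_k\sin k\omega .$$

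It is positive unless all $W_k$ vanish, and it is at most a constant times $\sup\|\tilde S\|^2\sum_k\|W_k\|_F^2$.

Sample covariances truncated at a lag $L\to\infty$ with $L/T\to0$ converge in $\ell^2$, so they estimate this variance consistently. The assertions now follow from minimum-distance theory (Hansen, 1982), using the sandwich covariance in the Wald statistic. ∎

## Appendix B. Proof of Proposition 1

We construct one good complex parameter, first on a cycle and then on $G$. Two standard facts are used throughout.

**One example suffices.** List the roots as $\lambda_1,\dots,\lambda_n$. Under the root conditions of Section 4.2, $R_\lambda$ is a nonzero multiple of $\operatorname{adj}A(\lambda)\,Q\operatorname{adj}A(1/\lambda)^\top$. The symmetrized products of the columns of $J_\lambda$ span $\operatorname{Sym}^2\Pi_\lambda$, and $\dim\mathcal K\le1$ is a rank condition on these products. So goodness means that finitely many polynomials in $\theta$ and the $\lambda_i^{\pm1}$ do not all vanish.

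Given a good parameter, choose a linear combination of these polynomials that is nonzero for every ordering of its roots. Multiply over all orderings, and by a high power of $\prod\lambda_i$. The result is symmetric in the roots, so it is a polynomial in $\theta$. It is not identically zero, and every parameter where it is nonzero is good.

**Limits suffice.** Suppose that the pairs $(\chi_\lambda,\Pi_\lambda)$ of a family of regular parameters converge, and that the relation space of the limit has dimension at most one. Since rank is lower semicontinuous, parameters close to the limit are good.

Both facts remain true if further terms $\beta_i\,\phi_{\mu_i}\otimes g_ig_i^\top$ are added to (5), where each $g_i$ is rational in $(\theta,\mu_i)$.

### Appendix B.1. Two Matrix Lemmas

For an $\ell\times\ell$ matrix $B$ and an index $p$, put $g=(2I-B^\top)^{-1}e_p$. Consider the linear map

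$$(X,Y,h,\beta)\longmapsto X+Y+h(B)+h(B)^\top+\beta gg^\top .\tag{B.1}$$

Here $X$ and $Y$ are symmetric with $BX=XB^\top$ and $B^\top Y=YB$, and $h$ is a polynomial of degree less than $\ell$.

Suppose that $B$ has simple eigenvalues, with right and left eigenvectors $v,w$. Then $X$, $Y$ and $h(B)$ range over the spans of the matrices $vv^\top$, $ww^\top$ and $vw^\top$, respectively. So (B.1) is injective exactly when the $3\ell+1$ matrices $vv^\top$, $ww^\top$, $vw^\top+wv^\top$ and $gg^\top$ are independent. Injectivity survives small perturbations of any $B$, because a limit of normalized kernel elements lies in the kernel.

Take $B=D^{-1}PD$, where $D=\operatorname{diag}(\sqrt{q_r})$ and $Pe_r=e_{r+1}$. Multiply (B.1) by $D$ on both sides. After rescaling $\beta$, its $(r,s)$ entry becomes

$$a_{r+s}+q_rq_s\big(b_{r+s}+\beta g^\circ_rg^\circ_s\big)+q_sc_{r-s}+q_rc_{s-r},\tag{B.2}$$

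where $g^\circ=(2I-P^\top)^{-1}e_p$, and the sequences $a,b,c$ parametrize $X,Y,h$.

- For the *ring*, $Pe_\ell=e_1$, and indices are taken modulo $\ell$.
- For the *path*, $Pe_\ell=0$. Then $a_\sigma=0$ for $\sigma\le\ell$, $b_\sigma=0$ for $\sigma\ge\ell+2$, and $c_d=0$ for $d<0$.

**Lemma 1.** *For the path, suppose that the ratios $\rho_r=q_{r+1}/q_r$ are distinct. Then (B.1) is injective for $\ell=5$ with $\beta$ omitted, and for $\ell\ge9$ with $p=2$.*

*Proof.* Set (B.2) to zero for $r\ge s$, and write $c_0$ for $2c_0$. Note that $g^\circ$ is supported on $\{1,2\}$.

On an antidiagonal $r+s=\sigma\ge\ell+2$, the quantity $q_sc_{r-s}$ is constant. Taking $\sigma=2\ell-2$ and $2\ell-3$ gives

$$c_2=\rho_{\ell-2}c_0,\qquad c_3=\rho_{\ell-3}c_1 .$$

For $\ell\ge9$, the antidiagonals $2\ell-4$ and $2\ell-5$ give $c_2=\rho_{\ell-3}c_0$ and $c_3=\rho_{\ell-4}c_1$. For $\ell=5$, the antidiagonals 4 and 5 give $c_2=\rho_2c_0$ and $c_3=\rho_3c_1$. In both cases $c_0=c_1=0$.

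Every antidiagonal has an entry with $r-s\le1$, so $a_\sigma=0$ for $\sigma\ge\ell+2$. The last row then gives $c_d=0$ for $d\le\ell-2$. The entries $(3,1)$ and $(2,2)$ give $\beta=0$, and hence $b_\sigma=0$ for $\sigma\le\ell$.

Finally, $q_{\ell-1}q_2\ne q_{\ell-2}q_3$. So the entries $(\ell-1,2)$ and $(\ell-2,3)$ give $a_{\ell+1}=b_{\ell+1}=0$, and the entry $(\ell,1)$ gives $c_{\ell-1}=0$. ∎

For $\ell\ge19$, divide the indices into the blocks $[1,5]$, $[6,10]$ and $[11,\ell]$.

**Lemma 2.** *For the ring with $\ell\ge19$ and $p=12$, there are weights $q$ for which (B.1) is injective and every block-diagonal matrix in its image is a multiple of $I$.*

*Proof.* Choose $L\subset[11,\ell]$ containing $11,13,\ell-2,\ell$, with successive gaps equal to 2 or 3. Let $L'=[11,\ell]\setminus L$. This set runs from 12 to $\ell-1$ with gaps at most 2. Put

$$I_+=[3,8]\cup L,\qquad I_-=\{1,2,9,10\}\cup L' .$$

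Let $q_r=\tau^{\pm1}$ on $I_\pm$. Set (B.2) to zero for $r,s$ in different blocks, divide by the leading power of $\tau$, and let $\tau\to\infty$. The limiting equations are

$$\begin{aligned}a_{r+s}&=0&&(r,s\in I_-),\\ b_{r+s}+\beta g_r^\circ g_s^\circ&=0&&(r,s\in I_+),\\ c_{r-s}&=0&&(r\in I_-,\ s\in I_+).\end{aligned}$$

The sums $\{1,2\}+\{9,10\}$, $\{1,2\}+L'$ and $\{9,10\}+L'$ cover $[10,12]$, $[13,\ell+1]$ and $[21,\ell+9]$. Since $\ell\ge19$, they cover every residue, so $a=0$.

The vector $g^\circ$ is proportional to $2^r$ for $r\le12$ and to $2^{r-\ell}$ for $r>12$. The pairs $(5,11)$ and $(3,13)$ have the same sum but different values of $g^\circ_rg^\circ_s$, so $\beta=0$. The sums $[3,5]+[6,8]$ and $[3,8]+L$ cover $[9,\ell+8]$, so $b=0$.

The differences $L'-[3,8]$ cover $[4,\ell-4]$. The pairs $(10,11)$, $(9,11)$, $(10,13)$, $(1,\ell)$, $(2,\ell)$ and $(1,\ell-2)$ supply the residues $-1,-2,-3,1,2,3$. So $c_d=0$ for $d\ne0$.

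The unknown $c_0$ does not occur in these equations, and the limiting system has full rank in all the others. The same is therefore true for large finite $\tau$. The remaining term of (B.1) is $2c_0I$, which proves both claims. ∎

### Appendix B.2. The Directed Cycle

**Lemma 3.** *Let $G$ be a directed cycle of length $\ell\ge19$, let $p$ be one of its sources, and let $K\ge2$. For generic $(\theta,\mu_1,\dots,\mu_K)$, the parameter $\theta$ is regular, and the solutions $(D_\lambda,\beta_i)$ of*

$$\sum_\lambda\phi_\lambda\otimes D_\lambda+\sum_{i=1}^K\beta_i\,\phi_{\mu_i}\otimes g_ig_i^\top=0,\qquad D_\lambda\in\operatorname{Sym}^2\Pi_\lambda,\quad g_i=S(1/\mu_i)e_p,$$

*form a space of dimension at most one.*

*Proof.* Label the cycle so that $p=12$. Let $B_1=\dots=B_{K-1}$ be the ring of Lemma 2. Let $B_K$ be block diagonal, with the paths of Lemma 1 on the three blocks, plus a small diagonal matrix with distinct entries. Each $B_i$ lies in $V_G$, has simple eigenvalues, and makes (B.1) injective. The image for $B_K$ consists of block-diagonal matrices.

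Choose distinct nonzero $\zeta_1,\dots,\zeta_K$ with no product $\zeta_i\zeta_j$ equal to 1, and let $f(z)=\prod_i(z-\zeta_i)$. Interpolate a matrix polynomial $B(z)$ of degree less than $K$ with $B(\zeta_i)=f'(\zeta_i)B_i$. Put

$$A(z)=f(z)I-\varepsilon B(z),\qquad Q=I,\qquad\mu_i=\zeta_i+2\varepsilon .$$

The roots are $\zeta_i+\varepsilon\nu+O(\varepsilon^2)$, where $\nu$ runs over the eigenvalues of $B_i$. Near $\zeta_i$, the matrix $A(1/z)$ tends to a nonzero scalar matrix. So $v_\lambda$ and $u_\lambda$ tend in direction to the right and left eigenvectors of $B_i$, which are independent by the injectivity of (B.1). Likewise, $g_i$ tends in direction to $(2I-B_i^\top)^{-1}e_p$.

The limiting relation is $\sum_i\phi_{\zeta_i}\otimes Z_i=0$, where $Z_i$ lies in the image of (B.1) for $B_i$ and determines its own coefficients. The $K$ vectors $\phi_{\zeta_i}\in\mathbb C^{K-1}$ satisfy exactly one linear relation, and all its weights $\omega_i$ are nonzero. Hence $Z_i=\omega_iZ$ for a single matrix $Z$.

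Taking $i=K$ shows that $Z$ is block diagonal. Taking $i=1$ then shows that it is a multiple of $I$. The two facts at the start of this appendix complete the proof. ∎

### Appendix B.3. Attaching the Remaining Sources

Fix a cycle of length $\ell\ge19$ in $G$, and give its chords zero weight. Quantities on the cycle carry the subscript $c$. Let $U$ be the set of remaining sources; if it is empty, Lemma 3 finishes the proof.

By strong connectivity, we can choose two systems of links:

- an *in-forest*, which gives each $r\in U$ a path ending at a cycle source $s(r)$;
- an *out-forest*, which gives each $r\in U$ a path starting at a cycle source $p(r)$.

Pair the sources of $U$ as $r\leftrightarrow r^*$, leaving at most one source $r_0$ unpaired. Assign to each $r\in U$ a set $\Lambda_r$ of $K$ numbers, with $\Lambda_{r^*}=1/\Lambda_r$, and let $\Lambda=\bigcup_r\Lambda_r$. These will be the poles of $U$. The reciprocal pairing creates a resonance that makes their planes visible in the coordinates of $U$.

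**Step 1: the cycle.** Choose the cycle parameter and the numbers in $\Lambda$ generically, subject to the pairing. We may then assume the following.

- **(C1)** The cycle parameter is good. If $r_0$ exists, Lemma 3 holds with $p=p(r_0)$ and $\{\mu_i\}=\Lambda_{r_0}$.
- **(C2)** All entries of $S_c(\lambda^{\pm1})$ are nonzero for $\lambda\in\Lambda$.
- **(C3)** For distinct $\lambda,\lambda'\in\Lambda_r$, put $(z_1,\dots,z_4)=(\lambda,\lambda',1/\lambda,1/\lambda')$. For all cycle sources $s_1=s_2$, $s_3=s_4$ and $p_1,\dots,p_4$, the eight vectors $A_c(z_i)^{-1}e_{s_i}$ and $S_c(z_i)e_{p_i}$ are independent.

For (C2) and (C3), it suffices to give one example for each choice of sources. Label the cycle $0,\dots,\ell-1$ so that all $s_i$ lie in $[4,\ell-4]$. Take $A_c(z)=z^KI-P$ and $Q_c=e_0e_0^\top$, and put $\rho_i=z_i^K$.

Then $S_c(z_i)e_{p_i}$ is a nonzero multiple of $(\rho_i^{-j})_j$, which gives (C2). Together with $A_c(z_i)^{-1}e_{s_i}$, it spans the same plane as $(\rho_i^{-j}1_{j<s_i})_j$ and $(\rho_i^{-j}1_{j\ge s_i})_j$. Vandermonde determinants on the first four coordinates, and then on the last four, give (C3).

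**Step 2: the other links.** Consider

$$A_\varepsilon(z)=\begin{pmatrix}A_c(z)&H(z)\\ \varepsilon F(z)&A_U(z)+\varepsilon E(z)\end{pmatrix},\qquad Q=\begin{pmatrix}Q_c&0\\0&0\end{pmatrix}.$$

Here $H$ and $F$ carry the links into and out of the cycle, and $E$ is diagonal of degree less than $K$.

Let the off-diagonal coefficients of $A_U$ range over a small polydisc. The polynomials $\prod_{\lambda\in\Lambda_r}(z-\lambda)$ are coprime. So the implicit function theorem determines the diagonal of $A_U$ analytically such that $\det A_U$ has root set $\Lambda$. When the links used inside $U$ form a forest, the diagonal consists of exactly these polynomials.

Let $\tilde v_\lambda,\tilde w_\lambda$ be right and left null vectors of $A_U(\lambda)$. Normalize them by $\tilde v_\lambda(r)=1$ for $\lambda\in\Lambda_r$ and $\tilde w_\lambda^\top A_U'(\lambda)\tilde v_\lambda=1$. Define

$$v_\lambda=\begin{pmatrix}-A_c(\lambda)^{-1}H(\lambda)\tilde v_\lambda\\ \tilde v_\lambda\end{pmatrix},\qquad\xi_\lambda=-F(\lambda)^\top\tilde w_\lambda,\qquad g_\lambda=\begin{pmatrix}S_c(1/\lambda)\xi_\lambda\\0\end{pmatrix}.$$

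We claim that $(A_U,H,F)$ can be chosen with three properties.

- **(E1)** Let $y_\lambda$ be a linear combination of $v_\lambda,g_\lambda,v_{1/\lambda},g_{1/\lambda}$, with the last two omitted for $\lambda\in\Lambda_{r_0}$. If $\sum_{\lambda\in\Lambda}\tilde v_\lambda(r)\,\phi_\lambda\otimes y_\lambda=0$ for every $r\in U$, then all coefficients of these combinations vanish.
- **(E2)** $\xi_{1/\lambda}^\top S_c(1/\lambda)\xi_\lambda\ne0$ for every paired $\lambda$.
- **(E3)** The planes of the cycle, together with the terms $\phi_\lambda\otimes g_\lambda g_\lambda^\top$ for $\lambda\in\Lambda_{r_0}$, have a relation space of dimension at most one.

Each property is a rank condition on an analytic matrix over a connected domain. It therefore suffices to find a separate example for each.

Give small nonzero constant weights to the out-forest only. For $\lambda\in\Lambda_r$, the vector $\tilde w_\lambda$ is then nonzero exactly on the path leading to $r$. So $\xi_\lambda$ is a nonzero multiple of $e_{p(r)}$, and (E2) and (E3) follow from (C2) and (C1).

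For (E1), first replace each $\xi_\lambda$ by an arbitrary coordinate vector $e_{p_\lambda}$, and give small nonzero constant weights to the in-forest only. For $\lambda\in\Lambda_r$, the vector $\tilde v_\lambda$ is supported on the path leaving $r$. The cycle part of $v_\lambda$ is a nonzero multiple of $A_c(\lambda)^{-1}e_{s(r)}$.

Treat the sources of $U$ in an order in which each follows its in-forest ancestors. By induction, the equation for $r$ reduces to $\sum_{\lambda\in\Lambda_r}\phi_\lambda\otimes y_\lambda=0$. As in Lemma 3, this gives $y_\lambda/\omega_\lambda=y_{\lambda'}/\omega_{\lambda'}$ for distinct $\lambda,\lambda'\in\Lambda_r$, with nonzero weights. By (C3), all their coefficients vanish.

Hence this modified (E1) holds, for all choices of the $p_\lambda$, on a dense open set of $(A_U,H)$. On another dense open set, each $\tilde w_\lambda$ is nonzero at some source that receives a link from the cycle, as the out-forest example shows. Choose $(A_U,H)$ in both sets, and give the $j$th link from the cycle to $U$ the constant weight $\tau^j$. As $\tau\to0$, each $\xi_\lambda$ tends in direction to a coordinate vector. So (E1) holds for small $\tau$, which proves the claim.

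**Step 3: the limit.** The diagonal of $A_U$ controls its roots through a local isomorphism. We can therefore choose $E$ so that the root of $\det A_\varepsilon$ near each $\lambda\in\Lambda$ is $\lambda(1+\varepsilon)+O(\varepsilon^2)$. For a paired $\lambda$, the reciprocal of this root differs from the partner root by $-2\varepsilon/\lambda+O(\varepsilon^2)$.

As $\varepsilon\to0$, the planes of the cycle poles tend to the planes of the isolated cycle, with zero coordinates on $U$. For $\lambda\in\Lambda$, the right null vector tends to $v_\lambda$. The cycle part of the left null vector is $\varepsilon A_c(\lambda)^{-\top}\xi_\lambda+O(\varepsilon^2)$.

To find $u_\lambda$, apply the expansion $A_\varepsilon(z)^{-1}=\sum_\nu v_\nu w_\nu^\top/(z-\nu)$ to $Qw_\lambda$, with $z$ the reciprocal of the root. There are three kinds of terms.

- The cycle poles together contribute $\varepsilon g_\lambda+O(\varepsilon^2)$.
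- The partner pole has numerator $\varepsilon^2\,\xi_{1/\lambda}^\top S_c(1/\lambda)\xi_\lambda\,v_{1/\lambda}+O(\varepsilon^3)$ and a denominator of exact order $\varepsilon$.
- Every other pole in $\Lambda$ contributes $O(\varepsilon^2)$.

So the limiting plane is spanned by $v_\lambda$ and

$$u_\lambda=g_\lambda+\kappa_\lambda v_{1/\lambda}.$$

Here $\kappa_\lambda\ne0$ for paired $\lambda$ by (E2), and the last term is absent for unpaired $\lambda$. The two vectors are independent by (E1), so the parameter is regular for small $\varepsilon\ne0$.

Now take a limiting relation. For $\lambda\in\Lambda$, write

$$D_\lambda=\alpha_\lambda v_\lambda v_\lambda^\top+\beta_\lambda u_\lambda u_\lambda^\top+\gamma_\lambda(v_\lambda u_\lambda^\top+u_\lambda v_\lambda^\top).$$

Since $\phi_\lambda=\phi_{1/\lambda}$, row $r\in U$ of the relation is the equation in (E1), with

$$y_\lambda=\alpha_\lambda v_\lambda+\gamma_\lambda u_\lambda+\kappa_{1/\lambda}\big(\beta_{1/\lambda}u_{1/\lambda}+\gamma_{1/\lambda}v_{1/\lambda}\big).$$

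The last term is again absent for unpaired $\lambda$. Reading off the coefficients of $g_\lambda$, $g_{1/\lambda}$ and $v_\lambda$, in that order, gives $\gamma_\lambda=0$, $\beta_{1/\lambda}=0$ and $\alpha_\lambda=0$.

Only the cycle planes and the terms $\beta_\lambda g_\lambda g_\lambda^\top$ with $\lambda\in\Lambda_{r_0}$ remain. By (E3), their relations have dimension at most one. Thus a good parameter on $G$ with diagonal $Q$ exists, and Proposition 1 follows. ∎

## Appendix C. Unknown Lead Fields

### Appendix C.1. Proof of Theorem 2

The argument derives global uniqueness from infinitesimal uniqueness with fewer lags. A similar principle is known for secant varieties (Massarenti and Mella, 2024).

By Theorem 1, the two explanations differ by a change of basis. Rescale both so that $Q=Q'=I$; this preserves graphs and null sets. The change of basis is now an orthogonal matrix $O$.

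Fix a graph $G'$ with no more links than $G$; there are finitely many. Consider the tuples $(A_k)\in V_G^K$ for which some $O$, other than a signed permutation, satisfies $OA_kO^\top\in V_{G'}$ for all $k$. This set is semialgebraic. Suppose that it has positive measure.

Semialgebraic sets admit semialgebraic selections, and these are smooth off a set of lower dimension (Bochnak et al., 1998). So $O$ can be chosen as a smooth function on an open box of tuples. Shrinking the box, we may assume that every $A_k$ in it satisfies the rigidity condition.

Put $f_k=OA_kO^\top\in V_{G'}$. For any variation of the tuple, $\Omega=O^\top\delta O$ is antisymmetric, and

$$\delta f_1=O\big(\delta A_1+\Omega A_1-A_1\Omega\big)O^\top .$$

By rigidity,

$$\delta f_1=0\quad\Longrightarrow\quad\Omega=0\ \text{ and }\ \delta A_1=0.\tag{C.1}$$

In particular, the partial derivative of $f_1$ in $A_1$ is an injective map $V_G\to V_{G'}$. It is bijective because $\dim V_{G'}\le\dim V_G$.

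Given any $\delta A_2,\dots,\delta A_K$, we can therefore choose $\delta A_1$ with $\delta f_1=0$. By (C.1), this $\delta A_1$ is zero and $\delta O=0$. So $O$ does not depend on $A_2,\dots,A_K$. Exchanging the first two lags shows that it does not depend on $A_1$ either. Thus $O$ is constant, and $OV_GO^\top=V_{G'}$.

Let $\mathcal N$ be the space of matrices whose commutators with $V_G$ lie in $V_G$. Commutation with a diagonal matrix $D$ preserves $V_{G'}$, so the symmetric matrix $Z=O^\top DO$ lies in $\mathcal N$. The space $\mathcal N$ is invariant under conjugation by positive diagonal matrices. It therefore contains $Z_{ij}e_ie_j^\top$ for each $i\ne j$.

If $Z_{ij}\ne0$, then $e_ie_j^\top-e_je_i^\top\in\mathcal N$, contrary to rigidity. So $O^\top DO$ is diagonal for every diagonal $D$, and $O$ is a signed permutation. This is a contradiction. ∎

### Appendix C.2. Proof of Proposition 2

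Let $D$ be diagonal with distinct entries. Choose $B\in V_G$ so that $W=B-B^\top$ is nonzero on every skeleton edge. If $G$ is not rigid, then for every $\varepsilon>0$ there is an antisymmetric $\Omega_\varepsilon$ of unit norm with $[\Omega_\varepsilon,D+\varepsilon B]\in V_G$. Let $\Omega\ne0$ be a limit point as $\varepsilon\to0$.

Since $[\Omega,D]\in V_G$, the matrix $\Omega$ is supported on reciprocal pairs. For non-adjacent $k,j$, subtract the $(k,j)$ and $(j,k)$ equations. The matrix $[\Omega_\varepsilon,D]$ is symmetric, so we obtain $[\Omega,W]_{kj}=0$.

Let $\{i,j\}$ be reciprocal, and let $\{k,i\}$ be another skeleton edge. By assumption, $k$ and $j$ are non-adjacent and $i$ is their only common neighbor. Hence $\Omega_{ki}W_{ij}=W_{ki}\Omega_{ij}$.

The ratio $\Omega/W$ on a reciprocal edge thus equals its value on every adjacent edge. It is zero on one-way edges, and the skeleton is connected. So $\Omega=0$, a contradiction. ∎

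## Appendix D. Proof of Proposition 3

(a) Let $S_1$ and $S_2$ be the sensor spectra of the two networks, so that $\operatorname{Im}S_1=\operatorname{Im}S_2$. Each real part is symmetric, even in frequency and positive semidefinite. It is therefore the spectrum of a Gaussian background. Since $S_1+\operatorname{Re}S_2=S_2+\operatorname{Re}S_1$, the resulting sensor laws agree.

(b) A rotation by a right angle preserves every antisymmetric $2\times2$ matrix. It exchanges the two sources, up to sign.

(c) Choose the vectors $v_\lambda,u_\lambda$ compatibly with complex conjugation. For small real $t$, let $A'$ have eigenvalues $\lambda$ and eigenvectors $v_\lambda+tu_\lambda$. Put $\Gamma'(0)=\Gamma(0)+t\sum_\lambda u_\lambda u_\lambda^\top$.

Both matrices are real, and $\Gamma'(0)$ is symmetric. By continuity, $Q'=\Gamma'(0)-A'\Gamma'(0)A'^\top$ is positive definite. The resulting VAR(1) process has

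$$\Gamma'(k)=\sum_\lambda\lambda^k(v_\lambda+tu_\lambda)u_\lambda^\top\qquad(k\ge0),$$

so $\Delta'=\Delta$. By regularity, different values of $t$ give different eigenvectors, and hence different matrices $A'$. ∎
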